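\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\IND}{\mathbf{1}}

\title{The regret of bandit policies that know the best mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the regret of the stochastic $K$-armed bandit problem when the agent knows the best mean $\mu^*$. Bounded regret has long been known to be possible in this setting, but its dependence on the gaps $\Delta_k$ was open. We show that it is governed by an entropy. Let $H_j$ be the sum of $1/\Delta_k$ over the gaps of order $2^{-j}$, let $H=\sum_jH_j$, and let $\Phi=\sum_jH_j\log(eH/H_j)$. On any Bernoulli environment with randomly labelled arms, every policy eventually suffers regret of order at least $\Phi$, even if it is given the list of gaps. Conversely, a parameter-free anytime index policy has total regret $O(\Phi+\Delta^{-1}\log\log\Delta^{-1}+H\log\delta^{-1})$ with probability $1-\delta$, for every $\delta$, where $\Delta$ is the smallest gap. Neither additional term can be removed. We also answer a question of Salomon and Audibert on the value of knowing the horizon as well as $\mu^*$. A policy that knows the horizon can combine bounded regret with worst-case regret $O(\sqrt n)$. For anytime policies with this worst case, the optimal regret on Bernoulli arms is $(\frac12+o(1))\sum_k\frac{\Delta_k}{\kl(\mu_k,\mu^*)}\log\log\log n$.
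\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly picks one of $K$ arms and collects a random reward whose law depends on the arm. The laws are unknown, so some rounds are spent on arms that turn out to be poor. The resulting loss is the regret. Without prior information it grows like $\log n$ over $n$ rounds \cite{LR85,ACF02}, with a coefficient that depends on the gaps $\Delta_k$ between the best mean $\mu^*$ and the other means.

Two kinds of information change this picture. The first is the horizon $n$. With it, the regret can be kept logarithmic with probability $1-1/n$ \cite{AMS09}. Salomon and Audibert \cite{SA} proved that no anytime policy does so for all reward laws on $[0,1]$, and \cite{FG,SZZ} study the resulting trade-offs. The second is the value of $\mu^*$, which is available for instance when one of $K$ candidates is known to meet a specification that none can exceed. Salomon and Audibert showed that this information restores the high-probability guarantee for an anytime policy, called \textsc{gcl}$^*$. In their experiments, knowing $\mu^*$ helped more than knowing $n$. They left open whether $n$ is still useful once $\mu^*$ is known.

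When $\mu^*$ is known, the expected regret can even be bounded in $n$. This goes back to Lai and Robbins \cite{LR84}. Bubeck, Perchet and Rigollet \cite{BPR} review the early work and single out the exact dependence of the regret on the parameters as an open problem. They, and Bubeck and Liu \cite{BL}, give bounds that use a known lower bound on the gaps. With $\mu^*$ alone, Garivier, M\'enard and Stoltz \cite{GMS} obtain a bound of order $\sum_k\Delta_k^{-1}\log(e/\Delta_k)$. Sequential tests based on the law of the iterated logarithm readily turn each logarithm into a double logarithm. On the other side, comparing each arm with the best one gives a lower bound of order $\sum_k\Delta_k^{-1}$.

We show that none of these expressions is the answer. The smallest regret attainable on a given Bernoulli environment with unknown labels is of the order of an entropy $\Phi$ of the gaps (Theorem~\ref{th:ent} and Proposition~\ref{pr:oracle}). A correction of \textsc{gcl}$^*$ based on the ranks of the sampling times attains $\Phi$ on all environments at once. It pays a double logarithm for one arm only, and its total regret has an exponential tail (Theorem~\ref{th:main}). Both the extra term and the scale of the tail are unavoidable (Theorems~\ref{th:lil} and~\ref{th:dev}).

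These lower bounds also apply to policies that know the horizon. The horizon does matter, however, if the policy must also be optimal in the worst case. It then makes the difference between bounded regret and regret of order $\log\log\log n$, for which we find the exact constant (Theorems~\ref{th:hor} to~\ref{th:anyup}).

Several ideas come from best arm identification. Chen and Li \cite{CL16} introduced the gap entropy there, with weights $\Delta_k^{-2}$ instead of $\Delta_k^{-1}$. Chen, Li and Qiao \cite{CLQ} proved nearly matching bounds for that problem, sharing the error probability among the scales of gaps. Counting disjoint ranges of sample sizes is an argument of Farrell \cite{Far}, refined in \cite{CL15}. Lower bounds that exchange two arms appear in \cite{GMS,SJR}. Our index is related to \textsc{imed} \cite{HT}, which adds the logarithm of a count to a score, and to the confidence levels of Lattimore \cite{Lat}, which depend on the counts of the other arms.

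Section~2 fixes the notation. Section~3 states the lower bounds, and Section~4 gives policies that match them. Section~5 compares horizon policies with anytime policies. All proofs are in Section~6.

\section{Problem setup and definitions}

An environment is a tuple $\theta=(\nu_1,\dots,\nu_K)$ of $K\ge2$ laws on $[0,1]$, with means $\mu_k$. The successive rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ have law $\nu_k$, and all rewards are independent. Let $\hat X_{k,s}$ be the average of the first $s$ of them. Let $T_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds. A pull is made \emph{at count $s$} if the arm had been pulled exactly $s$ times before.

Policies may be randomized, and are defined on every sequence of observations. As in \cite{SA}, a \emph{horizon policy} may depend on the total number $n$ of rounds, and an \emph{anytime policy} may not.

The agent knows a number $\mu^*\in(0,1)$. We denote by $\Theta$ the set of environments whose largest mean is $\mu^*$ and is attained by a single arm $k^*$. We denote by $\Theta_B$ the subset with Bernoulli rewards. Put $\Delta_k=\mu^*-\mu_k$, $\Delta=\min_{k\ne k^*}\Delta_k$ and $v=\mu^*(1-\mu^*)$. We study the (pseudo) regret
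\[
R_n=\sum_k\Delta_kT_k(n),
\]
and, for anytime policies, the total regret $R_\infty=\lim_nR_n$.

A policy that always pulls arm $k^*$ has no regret in $\theta$. A lower bound for a given environment must therefore hide the labels.

\begin{defi}
The relabelled regret $\bar R_n(\theta)$ of a policy is the average of $\E_{\theta'}R_n$ over the $K!$ environments $\theta'$ obtained by permuting the arms of $\theta$.
\end{defi}

\begin{defi}
For $j\ge0$, a gap in $(2^{-j-1},2^{-j}]$, or an arm with such a gap, is of class $j$. We set
\[
H_j=\sum_{k\text{ of class }j}\frac1{\Delta_k},\qquad H=\sum_jH_j,
\]
\[
\Phi=\sum_{j:H_j>0}H_j\log\frac{eH}{H_j},\qquad D=\frac{\log\log(e^e/\Delta)}{\Delta}.
\]
\end{defi}

Thus $\Phi/H-1$ is the entropy of the distribution $(H_j/H)_j$, and $\Phi\ge H\ge1/\Delta$.

We write $\kl$ for the Kullback--Leibler divergence between Bernoulli laws. The evidence against arm $k$ after $s$ pulls is measured by one of two scores, both taken from \cite{SA}:
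\[
Z_k(s)=s(\mu^*-\hat X_{k,s})_+^2,\qquad L_k(s)=s\,\kl\big(\min(\hat X_{k,s},\mu^*),\mu^*\big).
\]
Pinsker's inequality gives $Z_k\le L_k$. Finally, for $x>0$, let
\[
g(x)=2\log(1+|\log x|).
\]
This function satisfies $|g(xy)-g(x)|\le g(y)$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. In particular, they do not depend on $K$ or $\mu^*$.

\section{Impossibility results}

The results of this section hold for horizon policies, and hence for anytime policies.

An arm with gap $d$ needs about $d^{-2}$ pulls to reveal itself. If the agent abandons it after $\eta d^{-2}$ pulls, then an optimal arm would be abandoned at the same stage with probability about $e^{-C\eta}$. Different classes correspond to different stages, so these probabilities add up. The agent therefore cannot use a small $\eta$ for many classes.

\begin{theo}\label{th:ent}
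For every $\theta\in\Theta_B$, every $n\ge\Phi/\Delta$ and every policy,
\[
\bar R_n(\theta)\ge c\,v\,\Phi .
\]
\end{theo}

Nothing is assumed about the policy in other environments. It may be designed for the gaps of $\theta$.

The difficulty in the proof is that the probabilities to be added must refer to one environment, whereas raising arms of different classes to $\mu^*$ produces different environments. We use a pivot $p$, which is the worst of the arms under consideration. When arm $k$ is raised to $\mu^*$, we also raise arm $p$ to $\mu_k$. Up to labels, the result no longer depends on $k$. The second change is hard to detect because the pivot is seldom pulled.

As an example, take $\mu^*\ge1/2$ and $2^{J-j}$ arms of gap $2^{-j}$, for $1\le j\le J$. Then $K=2^J$ and $\Phi=H(1+\log J)$. The regret exceeds $\sum_k1/\Delta_k$ by a factor of order $\log\log K$, even when the gaps are known.

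The next result shows that a policy must also pay $D$, for almost every order of magnitude of the smallest gap.

\begin{theo}\label{th:lil}
Fix Bernoulli arms $3,\dots,K$ with means below $\mu^*$. Let $j_0$ be such that $2^{-j_0}$ is at most $\mu^*$ and at most each of their gaps. For $j\ge j_0$, complete them into $\theta^j\in\Theta_B$ by setting $\mu_1=\mu^*$ and $\mu_2=\mu^*-2^{-j}$. For every $J\ge j_0$, every $n\ge J4^J$ and every policy,
\[
\bar R_n(\theta^j)\ge c\,v\,2^j\log J
\]
for all but at most $\sqrt J$ values of $j\in\{j_0,\dots,J\}$.
\end{theo}

The last result concerns deviations. It says that the scale of the tail is at least of order $H$, possibly after changing one gap.

\begin{theo}\label{th:dev}
Let $\theta\in\Theta_B$, $x\ge1$ and $n\ge9x/\Delta$. For every policy there is $\theta'\in\Theta_B$, whose gaps are those of $\theta$ with at most one of them replaced by $\Delta$, such that
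\[
\P_{\theta'}(R_n\ge x)\ge\frac1{16}\exp\Big(-\frac{40\,x}{vH}\Big).
\]
\end{theo}

Here $H$ refers to $\theta$. Its value for $\theta'$ lies between $H$ and $2H$.

\section{Positive results}

The policy \textsc{gcl}$^*$ pulls an arm with the smallest score $Z_k$. Unless the best arm is deterministic, its score is unbounded by the law of the iterated logarithm, so the total regret of \textsc{gcl}$^*$ is infinite. The remedy is to demand more evidence at some counts than at others. This is easy to tune when the numbers $H_j$ are known.

\begin{prop}\label{pr:oracle}
Let $\theta\in\Theta$ and $\pi(s)=\sum_i(H_i/H)\,e^{-g(s4^{-i})}$. Consider the policy that pulls every arm once, and then pulls an arm minimizing $Z_k(N_k)+\log\pi(N_k)$, where $N_k=T_k(t-1)$. It satisfies $\bar R_\infty(\theta)\le C\Phi$.
\end{prop}

When the $H_j$ are unknown, the sampling times provide a substitute. An arm that has lasted $s$ pulls probably has a gap of at most about $1/\sqrt s$. If $r$ arms have lasted that long, then $r\sqrt s$ measures the weight of this scale.

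This weight is unsuitable for the most sampled arm, which is probably optimal and whose pulls are then free. That arm receives instead a weight that is summable over dyadic counts. The resulting policy, \textsc{gcl-r} (for ``rank''), is given in Figure~\ref{fig:gclr}. Here and below, ties between indices are broken arbitrarily.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Pull every arm once. At each round $t>K$, set
\[
N_k=T_k(t-1),\qquad r_k=\#\{\ell\ne k:N_\ell\ge N_k\},\qquad A=\max_\ell r_\ell\sqrt{N_\ell},
\]
and pull an arm that minimizes the index
\[
N_k\big(\mu^*-\hat X_{k,N_k}\big)_+^2+\log\Big(r_k\sqrt{N_k}+\frac{A}{(1+\log N_k)^2}\Big).
\]
\end{minipage}}
\caption{The anytime policy \textsc{gcl-r}.}\label{fig:gclr}
\end{figure}

\begin{theo}\label{th:main}
For every $\theta\in\Theta$ and every $\delta\in(0,1)$, \textsc{gcl-r} satisfies
\[
\P_\theta\Big(R_\infty>C\big(\Phi+D+H\log\tfrac1\delta\big)\Big)\le\delta .
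\]
In particular, $\E_\theta R_\infty\le C(\Phi+D)$. Moreover, for every $n\ge3$,
\[
\sup_{\theta\in\Theta}\E_\theta R_n\le C\sqrt{n(K+\log\log n)} .
\]
\end{theo}

The three terms of the first bound correspond to Theorems~\ref{th:ent}, \ref{th:lil} and~\ref{th:dev}. The upper and lower bounds differ by the factor $v$, which is a constant when $\mu^*$ stays away from $0$ and $1$.

\begin{coro}
Let $\mu^*\in[\frac14,\frac34]$ and $\theta\in\Theta_B$. Let $R^{\rm opt}(\theta)$ be the infimum of $\bar R_\infty(\theta)$ over all anytime policies, including those designed for $\theta$. Then
\[
c\,\Phi\le R^{\rm opt}(\theta)\le C\,\Phi,
\]
and \textsc{gcl-r} satisfies $\E_\theta R_\infty\le C\,(R^{\rm opt}(\theta)+D)$.
\end{coro}

For $K-1$ equal small gaps, the expected total regret of \textsc{gcl-r} is at most of order $(K+\log\log\Delta^{-1})/\Delta$. The bound of \cite{GMS} is of order $K\Delta^{-1}\log\Delta^{-1}$.

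\section{Horizon policies}

Apply Theorem~\ref{th:ent} with all gaps equal to $\sqrt{(K-1)/n}$. It shows that, for large $n$, the worst-case regret is at least $cv\sqrt{Kn}$ even though $\mu^*$ is known. We now ask whether this rate is compatible with bounded regret.

For an arm with current count $N_k$, and for $m>0$, put
\[
U_k=\big(L_k(N_k)-g(N_k)\big)_+,\qquad V_k(m)=\big(L_k(N_k)-g(KN_k/m)\big)_+ .
\]
The correction in $V_k(m)$ vanishes at the count $m/K$, like the exploration term of \textsc{moss} \cite{AB}. With a known horizon, these two quantities suffice.

\begin{theo}\label{th:hor}
Consider the horizon policy that pulls every arm once, and then pulls an arm minimizing $\max(U_k,V_k(n))$. For all $\theta\in\Theta$ and all $n$,
\[
\E_\theta R_n\le C\min\Big(\sqrt{Kn},\ \sum_{k\ne k^*}\frac{\log\log(e^e/\Delta_k)}{\Delta_k}\Big).
\]
\end{theo}

No anytime policy has both properties.

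\begin{theo}\label{th:anylow}
Consider an anytime policy, and let $\rho_n=\sup_{\theta\in\Theta_B}\E_\theta R_n$.
\begin{itemize}
\item[(a)] Suppose that $\rho_n=O(\sqrt n\,(\log\log n)^\alpha)$ for some $\alpha\in[0,\frac12)$. Then for every $\theta\in\Theta_B$ and every $k\ne k^*$,
\[
\liminf_{n\to\infty}\frac{\E_\theta T_k(n)}{\log\log\log n}\ge\frac{\frac12-\alpha}{\kl(\mu_k,\mu^*)} .
\]
\item[(b)] If $\E_\theta R_\infty<\infty$ for some $\theta\in\Theta_B$, then $\limsup_n\rho_n/\sqrt{n\log\log n}>0$.
\end{itemize}
\end{theo}

By (b), the double logarithm in the worst-case bound of \textsc{gcl-r} is necessary.

The idea of the proof is as follows. Suppose that arm $k$ is left aside after $m$ pulls, and until round $n$. The agent must then tolerate fluctuations of the best arm of size $\sqrt{t\log\log n}$ at some time $t\le n$, so a true loss of this size goes unnoticed. If arm $k$ is in fact optimal, it is left aside with probability about $e^{-m\,\kl(\mu_k,\mu^*)}$. The product of these two quantities is at most of order $\rho_t$.

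This also suggests a policy. The evidence needed to leave the most sampled arm should be exponential in the evidence against the other arms. Set
\[
h(y)=\tfrac12\log(1+y)+3\log\big(1+\log(1+y)\big),
\]
and consider the policy of Figure~\ref{fig:gcla}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Pull every arm once. At each round $t>K$, call \emph{leader} the arm of smallest label among those with the largest count. Pull an arm of smallest index, where the index of arm $k$ is
\[
\begin{cases}
\max\Big(U_k,\ h\big(V_k(t)/(1+g(t))^{2\alpha}\big)\Big)&\text{if $k$ is the leader,}\\[2pt]
\max\big(U_k,\ V_k(t)\big)&\text{otherwise.}
\end{cases}
\]
\end{minipage}}
\caption{The anytime policy \textsc{gcl}$(\alpha)$, for $\alpha\in[0,\frac12]$.}\label{fig:gcla}
\end{figure}

\begin{theo}\label{th:anyup}
For all $n$, \textsc{gcl}$(\alpha)$ satisfies $\sup_{\theta\in\Theta}\E_\theta R_n\le C\sqrt{Kn}\,(1+g(n))^\alpha$. Moreover, for every $\theta\in\Theta$ and every $k\ne k^*$,
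\[
\limsup_{n\to\infty}\frac{\E_\theta T_k(n)}{\log\log\log n}\le\frac{\frac12-\alpha}{\kl(\mu_k,\mu^*)} .
\]
\end{theo}

Since $g(n)\sim2\log\log n$, the last two theorems match for every $\alpha<\frac12$. The case $\alpha=0$ answers the question of \cite{SA}.

\begin{coro}
Among policies with worst-case regret $O(\sqrt n)$, a horizon policy can have bounded expected regret in every $\theta\in\Theta_B$. For anytime policies, the best possible expected regret is
\[
\Big(\frac12+o(1)\Big)\sum_{k\ne k^*}\frac{\Delta_k}{\kl(\mu_k,\mu^*)}\,\log\log\log n,
\]
and \textsc{gcl}$(0)$ attains it in every $\theta\in\Theta_B$.
\end{coro}

This is the formula of Lai and Robbins \cite{LR85}, with $\frac12\log\log\log n$ in place of $\log n$.

\section{Proofs}

\subsection{Preliminary results}

We use the standard change of measure inequality \cite{KCG,GMS}. Let $\theta$ and $\lambda$ be Bernoulli environments with means $\mu_k$ and $\mu'_k$. Let $\tau$ be a bounded stopping time. The divergence between the two laws of the first $\tau$ rounds is $I=\sum_k\E_\theta[T_k(\tau)]\,\kl(\mu_k,\mu_k')$. Every event $E$ determined by these rounds satisfies
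\begin{equation}\label{eq:cm}
\P_\theta(E)\log\frac1{\P_\lambda(E)}\le I+\log2 .
\end{equation}
In particular,
\begin{equation}\label{eq:cm2}
\P_\theta(E)\ge\tfrac14\quad\Longrightarrow\quad\P_\lambda(E)\ge e^{-4I}/16 .
\end{equation}
We also use the bound $\kl(x,\mu^*)\le(x-\mu^*)^2/v$.

There is a universal constant $C_1$ such that, for $s\ge1$ and $d\in(0,1]$,
\begin{equation}\label{eq:solve}
sd^2\le16\,g(s)\quad\Longrightarrow\quad sd^2\le C_1\log\log(e^e/d).
\end{equation}
Indeed, $g(s)\le4\sqrt s$ gives $s\le(64/d^2)^2$, and we substitute this bound in $g(s)$.

\begin{lemm}\label{le:conc}
Let $\theta\in\Theta$.
\begin{itemize}
\item[(i)] For $k\ne k^*$, there is a variable $Y_k\ge0$, depending only on the rewards of arm $k$, such that $\P(Y_k>y)\le e^{-4y}$ and $Z_k(s)\ge s\Delta_k^2/4-Y_k$ for all $s\ge1$.
\item[(ii)] The variable $Z^{(j)}=\max_{2^j\le s<2^{j+1}}Z_{k^*}(s)$ satisfies $\P(Z^{(j)}>y)\le e^{-y}$ for all $j\ge0$ and all real $y$.
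\item[(iii)] For $a>0$, the variable $W(a)=\sup_{s\ge1}(L_{k^*}(s)-g(s/a))_+$ satisfies $\P(W(a)>y)\le C(1+y)e^{-y}$ for all $y\ge0$.
\end{itemize}
\end{lemm}

\begin{proof}
Write $S_k(s)=\sum_{i\le s}(\mu^*-X_{k,i})$.

(i) Let $Y_k=\sup_{s\ge0}\Delta_k(s\Delta_k/2-S_k(s))$. By Hoeffding's lemma, the process $\exp(4\Delta_k(s\Delta_k/2-S_k(s)))$ is a supermartingale. Its maximal inequality gives the tail bound. Moreover,
\[
Z_k(s)=S_k(s)_+^2/s\ge\Delta_kS_k(s)-s\Delta_k^2/4\ge s\Delta_k^2/4-Y_k .
\]

(ii) We may assume $y>0$. The event implies $\max_{s\le2^{j+1}}S_{k^*}(s)>\sqrt{y2^j}$, and Hoeffding's maximal inequality applies.

(iii) We use peeling, as in \cite{GC}. For rewards in $[0,1]$, the maximal form of Chernoff's bound reads
\[
\P\big(\exists s\ge s_0:L_{k^*}(s)/s>x\big)\le e^{-s_0x}.
\]
For $y\ge1$, cover $[2^j,2^{j+1})$ by $\lceil y\rceil$ intervals of the form $[s_0,s_0(1+1/y))$. On each of them, $L_{k^*}$ exceeds $y$ with probability at most $e^{-y/(1+1/y)}\le e^{1-y}$. Hence
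\[
\P\Big(\max_{2^j\le s<2^{j+1}}L_{k^*}(s)>y\Big)\le e(1+y_+)e^{-y},
\]
and this bound is trivial for $y<1$. On the same range of $s$ we have $g(s/a)\ge g_j-g(2)$, where $g_j=g(2^j/a)$. A union bound concludes, because $\sum_j(1+g_j)e^{-g_j}$ is bounded uniformly in $a$.
\end{proof}

\begin{lemm}\label{le:worst}
Consider a policy that first pulls every arm once, and let $\theta\in\Theta$. Then
\begin{equation}\label{eq:worst}
\E_\theta R_n\le4\sqrt{Kn}+\E_\theta\sum\sqrt{8Z_k(s)/s},
\end{equation}
where the sum is over the pulls of suboptimal arms in rounds $K+1,\dots,n$, with $k$ the arm and $s$ the count. Over the same pulls,
\begin{equation}\label{eq:sum}
\sum\sqrt{\frac{1+g(Ks/n)}s}\le C\sqrt{Kn}.
\end{equation}
\end{lemm}

\begin{proof}
The initial pulls cost at most $\min(K,n)\le\sqrt{Kn}$. Arms with $\Delta_k\le\sqrt{K/n}$ cost at most $\sqrt{Kn}$ in total. For each other arm, the pulls with $s\Delta_k^2\le8Y_k$ cost at most $8\E Y_k/\Delta_k\le2\sqrt{n/K}$ in expectation. Every remaining pull satisfies $Z_k(s)\ge s\Delta_k^2/8$. This proves \eqref{eq:worst}.

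Let $a=n/K$. Since $\sqrt{1+g(x)}\le C(x^{1/2}+x^{-1/4})$, each term of \eqref{eq:sum} is at most $C(a^{-1/2}+a^{1/4}s^{-3/4})$. It remains to note that $\sum s^{-3/4}\le4\sum_kT_k(n)^{1/4}\le4Ka^{1/4}$, by concavity.
\end{proof}

\subsection{Proof of Theorems \ref{th:ent} and \ref{th:lil}}

Let the policy begin by relabelling the arms uniformly at random. Its expected regret in $\theta$ is then $\bar R_n(\theta)$. It is also symmetric: in any environment, permuting the arms permutes the law of the play accordingly. Put $\kappa=v/200$ and $\eta_k=\Delta_k^2\,\E_\theta T_k(n)$.

\begin{lemm}\label{le:window}
Let $\theta\in\Theta_B$, $n\ge\Delta^{-2}$ and $\E_\theta R_n\le n\Delta/40$. For every $k\ne k^*$,
\[
\P_\theta\big(\kappa<\Delta_k^2T_k(n)\le10\eta_k\big)\ge\tfrac14 .
\]
In particular, $\eta_k\ge\kappa/4$.
\end{lemm}

\begin{proof}
Let $m=\lfloor\kappa/\Delta_k^2\rfloor\le n/2$. Let $E_k$ be the event that arm $k$ receives its $(m+1)$-th pull by round $n$, and before arm $k^*$ does. Define $E_*$ by exchanging the two arms. These events are disjoint. Since $n-T_{k^*}(n)\le R_n/\Delta$, Markov's inequality gives
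\[
\P_\theta(E_k)+\P_\theta(E_*)\ge\P_\theta(T_{k^*}(n)>n/2)\ge0.95 .
\]

Let $\theta'$ be $\theta$ with arms $k$ and $k^*$ exchanged. By symmetry, $\P_\theta(E_*)=\P_{\theta'}(E_k)$. The event $E_k$ depends on these two arms only through their first $m$ rewards. Pinsker's inequality, applied to each of the two samples, gives
\[
|\P_{\theta'}(E_k)-\P_\theta(E_k)|\le2\sqrt{m\,\kl(\mu_k,\mu^*)/2}\le0.1 .
\]
Hence $\P_\theta(\Delta_k^2T_k(n)>\kappa)\ge\P_\theta(E_k)\ge0.425$. Finally, $\P_\theta(\Delta_k^2T_k(n)>10\eta_k)\le0.1$ by Markov's inequality.
\end{proof}

\begin{lemm}\label{le:count}
Let $\eta\ge\kappa/4$, let $T\ge0$ be a random variable, and let $d_1,\dots,d_m$ be gaps of distinct classes. Suppose that
\[
\P(\kappa<d_i^2T\le10\eta)\ge e^{-8\eta/v}/16\quad\text{for all }i .
\]
Then $\log(1+m)\le C_0\eta/v$, for a universal constant $C_0$.
\end{lemm}

\begin{proof}
Let $x=\eta/v\ge1/800$. For a given $T>0$, the gaps $d$ with $\kappa<d^2T\le10\eta$ lie in an interval whose endpoints have ratio $\sqrt{2000x}$. So at most $2+\frac12\log_2(2000x)$ of the $m$ events occur together. Taking expectations gives
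\[
m\le16e^{8x}\big(2+\tfrac12\log_2(2000x)\big).
\]
The claim follows because $x$ is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ent}]
We may assume that $\E_\theta R_n\le\Phi/40$. Since $n\ge\Phi/\Delta\ge\Delta^{-2}$, Lemma~\ref{le:window} applies. In each nonempty class, choose an arm minimizing $\eta_k$. List these arms as $k_1,k_2,\dots$ in nondecreasing order of $\eta_k$, and let $j_1,j_2,\dots$ be their classes.

Fix $i$ and put $\eta=\eta_{k_i}$. Let $p$ be the arm with the largest gap among $k_1,\dots,k_i$. Let $\lambda$ be $\theta$ with the mean of arm $p$ raised to $\mu^*$. For $k\in\{k_1,\dots,k_i\}$, let $\lambda^k$ be $\lambda$ with arms $p$ and $k$ exchanged.

If $k\ne p$, then $\lambda^k$ differs from $\theta$ in two arms: arm $k$ has mean $\mu^*$, and arm $p$ has mean $\mu_k$. Since $\mu_p\le\mu_k\le\mu^*$, we have $\kl(\mu_p,\mu_k)\le\kl(\mu_p,\mu^*)$. The divergence from $\theta$ to $\lambda^k$ over $n$ rounds is therefore at most $(\eta_k+\eta_p)/v\le2\eta/v$. The same bound holds for $k=p$. By symmetry, Lemma~\ref{le:window} and \eqref{eq:cm2},
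\[
\P_\lambda\big(\kappa<\Delta_k^2T_p(n)\le10\eta\big)=\P_{\lambda^k}\big(\kappa<\Delta_k^2T_k(n)\le10\eta\big)\ge e^{-8\eta/v}/16 .
\]
Lemma~\ref{le:count}, applied to $T_p(n)$ under $\P_\lambda$, gives $\eta_{k_i}\ge v\log(1+i)/C_0$. Consequently,
\[
\E_\theta R_n=\sum_{k\ne k^*}\frac{\eta_k}{\Delta_k}\ge\frac v{C_0}\sum_iH_{j_i}\log(1+i).
\]
Since $\sum_i\frac1{i(i+1)}\le1$, Gibbs' inequality gives
\[
\Phi\le\sum_iH_{j_i}\big(1+\log(i(i+1))\big)\le4\sum_iH_{j_i}\log(1+i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lil}]
Let $c=\min(\frac1{40},\frac1{2C_0})$ and $\eta=cv\log J$. Suppose that $m\ge1$ values of $j$ satisfy $\bar R_n(\theta^j)<\eta2^j$. For each of them, the condition $n\ge J4^J$ ensures that Lemma~\ref{le:window} applies to $\theta^j$, and $\kappa/4\le\eta_2\le\eta$.

Raising arm $2$ to $\mu^*$ gives an environment $\lambda$ that does not depend on $j$. The divergence from $\theta^j$ to $\lambda$ is at most $\eta/v$. By \eqref{eq:cm2},
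\[
\P_\lambda\big(\kappa<4^{-j}T_2(n)\le10\eta\big)\ge e^{-4\eta/v}/16 .
\]
Lemma~\ref{le:count} gives $\log(1+m)\le\frac12\log J$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dev}}

Let $\lambda$ be $\theta$ with the mean of arm $k^*$ lowered to $\mu^*-\Delta$. Write the means of $\lambda$ as $\mu^*-d_k$. Then $H'=\sum_k1/d_k=H+1/\Delta$ satisfies $1/d_k\le H'/2$ for every $k$.

Let $\tau$ be the first round at which $\sum_kd_kT_k(\tau)\ge8x$. Then $\tau\le n$, and this sum is at most $9x$. Hence some arm $k$ satisfies
\[
d_k^2\,\E_\lambda T_k(\tau)\le9x/H',\qquad\text{and so}\qquad d_k\,\E_\lambda T_k(\tau)\le9x/2 .
\]
The event $E=\{d_kT_k(\tau)\le7x\}$ has $\P_\lambda$-probability at least $5/14$.

Let $\theta'$ be $\lambda$ with arm $k$ raised to $\mu^*$. Its gaps are as required. On $E$, the regret in $\theta'$ is at least $\sum_{\ell\ne k}d_\ell T_\ell(\tau)\ge x$. The divergence from $\lambda$ to $\theta'$ up to $\tau$ is at most $9x/(vH)$, so \eqref{eq:cm2} gives the result.\qed

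\subsection{Proof of Proposition \ref{pr:oracle}}

For $2^j\le s<2^{j+1}$ we have $\pi(s)\le C\pi(2^j)$, and $\sum_j\pi(2^j)\le C$. By Lemma~\ref{le:conc}(ii), the variable $\Omega=\sup_s(Z_{k^*}(s)+\log\pi(s))_+$ satisfies $\P(\Omega>y)\le Ce^{-y}$.

If an arm $k$ of class $i$ is pulled at count $s\ge1$, its index is at most $\Omega$. Hence
\[
s\Delta_k^2/4\le Y_k+\Omega+\log(H/H_i)+g(s4^{-i}).
\]
When $s\Delta_k^2\ge1$, we have $g(s4^{-i})\le g(4s\Delta_k^2)\le s\Delta_k^2/8+C$. In all cases, therefore,
\[
s\Delta_k^2\le C\big(Y_k+\Omega+\log(eH/H_i)\big).
\]
So arm $k$ costs at most $C\log(eH/H_i)/\Delta_k$ in expectation, whatever the labelling. Summing over $k$ proves the proposition.\qed

\subsection{Proof of Theorem \ref{th:main}}

We begin with two properties of \textsc{gcl-r}. Pulls at the same count $s$ are made by different arms, and each leaves its arm with a count above $s$. This gives the first property.

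\begin{itemize}
\item[(P1)] At most one pull at count $s$ has $r_k=0$. In any family of pulls at count $s$ with $r_k\ge1$, the $q$-th in time has $r_k\ge\max(1,q-1)\ge q/2$.
\end{itemize}

Next, suppose that a suboptimal arm $k$ is pulled at count $s$ with $r_k=0$. Then $N_{k^*}<s$, and comparing the two indices gives
\[
Z_k(s)+\log A-g(s)\le Z_{k^*}(N_{k^*})+\log(2A).
\]
Since $Z_{k^*}(N_{k^*})\le W(1)+g(s)$, we get the second property.

\begin{itemize}
\item[(P2)] A pull of a suboptimal arm at count $s$ with $r_k=0$ satisfies $Z_k(s)\le W(1)+2g(s)+\log2$.
\end{itemize}

\paragraph{Step 1: a level for the indices.}
Fix $u\ge1$, and set
\[
Q=\Phi+D+Hu,\qquad B=(\Phi+D)e^{2u}.
\]
For an arm $k$ of class $i$, let
\[
n_k=8\big(Y_k+\log(B/H_i)\big)/\Delta_k^2 .
\]
Note that $\log(B/H_i)\ge2u\ge u+1$, so $n_k\ge\Delta_k^{-2}\ge4^i$. Consider the events
\[
E_1=\Big\{\sum_{k\ne k^*}Y_k/\Delta_k\le Hu\Big\},\qquad E_2=\{W(1)\le u\}.
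\]
We have $\E e^{2Y_k}\le2$. Jensen's inequality with weights $1/(H\Delta_k)$ then gives $\P(E_1^c)\le2e^{-2u}$. Lemma~\ref{le:conc}(iii) gives $\P(E_2^c)\le C(1+u)e^{-u}$. Moreover,
\[
\sum_iH_i\log\frac B{H_i}=\Phi-H+2Hu+H\log\frac{\Phi+D}H\le2Q .
\]
Hence, on $E_1$,
\begin{equation}\label{eq:nk}
\sum_{k\ne k^*}\sqrt{n_k}\le\sum_{k\ne k^*}\Delta_kn_k\le24\,Q .
\end{equation}
Let $\tau\le\infty$ be the first round after $K$ at which the index of $k^*$ exceeds $\log B$. In rounds $K<t<\tau$, the arm pulled has index at most $\log B$.

\paragraph{Step 2: on $E_1\cap E_2$, the regret before $\tau$ is at most $CQ$.}
The initial pulls cost at most $H$. Consider a later pull before $\tau$, of an arm $k$ of class $i$ at count $s$. If $s>n_k$, Lemma~\ref{le:conc}(i) gives
\begin{equation}\label{eq:late}
Z_k(s)\ge s\Delta_k^2/8+\log(B/H_i).
\end{equation}
We distinguish three types of pulls.

\emph{Type 1: $s\le n_k$.} By \eqref{eq:nk}, these pulls cost at most $24Q$.

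\emph{Type 2: $s>n_k$ and $r_k\ge1$.} We have $Z_k(s)+\log(r_k\sqrt s)\le\log B$. With \eqref{eq:late}, this gives $r_k\sqrt s\le H_ie^{-s\Delta_k^2/8}$. By (P1), the number of such pulls at count $s$ in class $i$ is at most
\[
q_i(s)=\frac{2H_i}{\sqrt s}\exp\Big(-\frac{s4^{-i}}{32}\Big)\IND_{s\ge4^i}.
\]
Their total cost is at most
\[
\sum_i2^{-i}\sum_sq_i(s)\le\sum_i2^{1-i}H_i\int_0^\infty s^{-1/2}e^{-s4^{-i}/32}\,ds\le CH .
\]

\emph{Type 3: $s>n_k$ and $r_k=0$.} On $E_2$, (P2) and \eqref{eq:late} give $s\Delta_k^2\le16g(s)$. By \eqref{eq:solve}, $s\Delta_k^2\le C_1D\Delta$. In particular, $s\le\bar s$, where $\bar s=C_1D/\Delta$. By (P1), there is at most one such pull for each $s$, over all arms. The total cost is at most
\[
\sum_{s\le\bar s}\sqrt{C_1D\Delta/s}\le2C_1D .
\]

\paragraph{Step 3: $\tau$ is infinite with high probability.}
For $j\ge0$, define
\[
m_j=\#\{k\ne k^*:n_k\ge2^{j-1}\}+\sum_iq_i(2^{j-1})+\IND_{\bar s\ge2^{j-1}},
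\]
and set $w_j=2^{(j+1)/2}m_j$ and $w=\sum_jw_j$. These variables are functions of the $Y_k$. They are therefore independent of the rewards of arm $k^*$. We have
\[
\sum_j2^{(j+1)/2}q_i(2^{j-1})=4H_i\sum_{l\ge0}e^{-2^l/32}\le CH_i .
\]
The other two terms of $m_j$ give geometric sums. By \eqref{eq:nk}, on $E_1$,
\[
w\le C\Big(\sum_{k\ne k^*}\sqrt{n_k}+H+\sqrt{\bar s}\Big)\le CQ .
\]

Suppose that $E_1\cap E_2$ holds and that $\tau<\infty$. Consider the counts at the start of round $\tau$. For $j\ge1$, every suboptimal arm with $N_k\ge2^j$ has been pulled at count $2^{j-1}$. By Step 2, there are at most $m_j$ such arms. This also holds for $j=0$, since $m_0\ge K-1$.

It follows that every arm $\ell$, optimal or not, with $2^j\le N_\ell<2^{j+1}$ has $r_\ell\le m_j$. Thus $r_\ell\sqrt{N_\ell}\le w_j$, and $A\le w$. Since the index of $k^*$ exceeds $\log B$, some $j$ satisfies
\[
Z^{(j)}+\log\big(w_j+we^{-g(2^j)}\big)>\log B .
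\]
Condition on the $Y_k$ and apply Lemma~\ref{le:conc}(ii). Since $\sum_je^{-g(2^j)}\le3$, we obtain
\[
\P(E_1\cap E_2\cap\{\tau<\infty\})\le\E\Big[\IND_{E_1}\frac{4w}B\Big]\le\frac{CQ}B\le C(1+u)e^{-2u}.
\]

Altogether, $\P(R_\infty>CQ)\le C(1+u)e^{-u}$. Take $u=2\log(1/\delta)+C'$, with $C'$ a large universal constant. Since $H\le\Phi$, this proves the deviation bound. Integrating it gives the bound on $\E_\theta R_\infty$.

\paragraph{Step 4: the worst case.}
We may assume $n>K$. Let $\Omega=\max(W(1),W(n/K))$. Up to round $n$, an arm with count $s$ has $r_k\le\min(K,n/s)$. Therefore $A\le\sqrt{Kn}$ and
\[
r_k\sqrt s\le\sqrt{Kn}\,e^{-|\log(Ks/n)|/2}\le4\sqrt{Kn}\,e^{-g(Ks/n)} .
\]
The index of $k^*$ is thus at most $\Omega+\log(5\sqrt{Kn})$.

We now bound the sum in \eqref{eq:worst}. By (P1) and (P2), the pulls with $r_k=0$ contribute at most $C\sqrt{n(1+\Omega+g(n))}$. Among the others, consider the $q$-th pull at count $s$. We have $q\le\min(K,n/s)$, so $q\sqrt s\le\sqrt{Kn}$. By (P1),
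\[
Z_k(s)\le\Omega+\log\frac{10\sqrt{Kn}}{q\sqrt s}\le(1+\Omega)\frac{10\sqrt{Kn}}{q\sqrt s}.
\]
Summing over $q$ and then over $s$, these pulls contribute at most
\[
C\sqrt{1+\Omega}\,(Kn)^{1/4}\sum_{s\ge1}s^{-3/4}\sqrt{\min(K,n/s)}\le C\sqrt{(1+\Omega)Kn}.
\]
Since $\E\Omega\le C$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{th:hor}}

The index of $k^*$ never exceeds $\Omega=\max(W(1),W(n/K))$. A pull of a suboptimal arm $k$ at count $s\ge1$ therefore satisfies
\[
Z_k(s)\le\Omega+\min\big(g(s),g(Ks/n)\big).
\]
Lemma~\ref{le:worst} gives $\E_\theta R_n\le C\sqrt{Kn}$.

By Lemma~\ref{le:conc}(i), such a pull also satisfies either $s\Delta_k^2\le8(Y_k+\Omega)$ or $s\Delta_k^2\le8g(s)$. With \eqref{eq:solve}, this gives $\Delta_k^2\,\E_\theta T_k(n)\le C\log\log(e^e/\Delta_k)$.\qed

\subsection{Proof of Theorem \ref{th:anylow}}

Let $\varphi_n=\max_{t\le n}\rho_t/\sqrt t$. Fix $\theta\in\Theta_B$, $k\ne k^*$, $p\in(0,1)$ and $\varepsilon>0$. Put $\gamma=\kl(\mu_k,\mu^*)+\varepsilon$. We show that there is $c'>0$ such that, for all large $n$ and all integers $0\le m\le\log\log n$,
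\begin{equation}\label{eq:claim}
\P_\theta(T_k(n)\le m)\ge p\quad\Longrightarrow\quad\varphi_n\ge c'e^{-\gamma m}\sqrt{\log\log n}.
\end{equation}

Assume the left-hand side. Let $\sigma\le\infty$ be the round of the $(m+1)$-th pull of arm $k$. Set $q=\lceil\log n\rceil$ and $J=\lfloor\sqrt{\log n}\rfloor$, so that $q^{J+1}\le n$ for large $n$. There is $j\in\{1,\dots,J\}$ such that
\[
\P_\theta(q^j<\sigma\le q^{j+1})\le1/J .
\]
Put $t=q^{j+1}$ and $d=\sqrt{pv\log J/(4t)}$. Since $t\ge q^2$, we have $d\le\Delta$ and $m\le t/2$ for large $n$.

Let $\theta'$ be $\theta$ with the mean of arm $k^*$ lowered to $\mu^*-d$. The divergence from $\theta'$ to $\theta$ over $s$ rounds is at most $sd^2/v$. For $s=q^j$, this bound is $p\log J/(4q)$, which tends to zero. Pinsker's inequality gives
\[
\P_{\theta'}(\sigma>q^j)\ge p-o(1).
\]
For $s=t$, the bound is $\frac p4\log J$, and \eqref{eq:cm} gives
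\[
\P_{\theta'}(q^j<\sigma\le t)\le p/4+o(1).
\]
Hence $\P_{\theta'}(\sigma>t)\ge p/2$ for large $n$, uniformly in $m$.

Now let $\lambda\in\Theta_B$ be $\theta'$ with arm $k$ raised to $\mu^*$. Let $\Lambda_m$ be the log-likelihood ratio of the first $m$ rewards of arm $k$, for the mean $\mu_k$ against the mean $\mu^*$. By the strong law of large numbers, there is $b$, depending only on $\mu_k,\mu^*,p,\varepsilon$, such that $\P_{\theta'}(\Lambda_m>\gamma m+b)\le p/4$ for all $m$. The event $\{\sigma>t\}$ depends on arm $k$ only through these $m$ rewards. Therefore
\[
\P_\lambda(\sigma>t)\ge\E_{\theta'}\big[e^{-\Lambda_m}\IND_{\sigma>t}\big]\ge\tfrac p4\,e^{-\gamma m-b}.
\]
In $\lambda$, every arm other than $k$ has gap at least $d$. Thus
\[
\varphi_n\sqrt t\ge\E_\lambda R_t\ge\frac{dt}2\cdot\frac p4\,e^{-\gamma m-b}.
\]
Since $\log J\sim\frac12\log\log n$, this proves \eqref{eq:claim}.

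For (a), take $\varepsilon<\frac12-\alpha$ and $m=\lfloor(\frac12-\alpha-\varepsilon)\gamma^{-1}\log\log\log n\rfloor$. We have $\varphi_n=O((\log\log n)^\alpha)$, so the right-hand side of \eqref{eq:claim} fails for large $n$. Hence $\E_\theta T_k(n)\ge(1-p)m$. Let $p$ and $\varepsilon$ tend to zero.

For (b), Markov's inequality gives a fixed $m$ such that $\P_\theta(T_k(n)\le m)\ge\frac12$ for all $n$. By \eqref{eq:claim}, $\varphi_n$ is at least of order $\sqrt{\log\log n}$. This excludes $\rho_n=o(\sqrt{n\log\log n})$.\qed

\subsection{Proof of Theorem \ref{th:anyup}}

The function $h$ is increasing and concave, with $h(0)=0$ and $h(y)\le4y$. In particular, it is subadditive. Let $G(x)=e^x/(1+x)^3$. For $x,y\ge0$,
\begin{equation}\label{eq:h}
h(y)\le x\quad\Longrightarrow\quad\sqrt y\le CG(x).
\end{equation}
To see this, put $l=\log(1+y)$, so that $e^{l/2}(1+l)^3\le e^x$. If $l\ge x$, then $e^{l/2}\le G(x)$. Otherwise $e^{l/2}\le e^{x/2}\le CG(x)$.

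\paragraph{The worst case.}
Consider the rounds $t\le n$ in $(2^{i-1},2^i]$, and let
\[
\Omega_i=\max\big(W(1),\,W(2^i/K)+g(2)\big).
\]
In these rounds, the index of $k^*$ is at most $\Omega_i$ when $k^*$ is not the leader, and at most $4\Omega_i$ when it is.

Suppose that a suboptimal arm $k$ is pulled at count $s$. If $k$ is not the leader, then $V_k(t)\le4\Omega_i$. If $k$ is the leader, then $k^*$ is not, so $h(V_k(t)/(1+g(t))^{2\alpha})\le\Omega_i$. Using \eqref{eq:h}, we get in both cases
\[
\sqrt{V_k(t)}\le C(1+g(n))^\alpha G(\Omega_i).
\]
Moreover, $Z_k(s)\le V_k(t)+g(Ks/2^i)+g(2)$, and $G$ is bounded away from zero. Apply \eqref{eq:sum} with $2^i$ in place of $n$. The contribution of these rounds to the sum in \eqref{eq:worst} is at most
\[
C(1+g(n))^\alpha G(\Omega_i)\sqrt{K2^i}.
\]
By Lemma~\ref{le:conc}(iii),
\[
\E G(\Omega_i)\le\sum_{m\ge0}\frac{e^{m+1}}{(1+m)^3}\,\P(\Omega_i\ge m)\le C\sum_{m\ge0}\frac1{(1+m)^2}\le C .
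\]
Summing over $i\le\lceil\log_2n\rceil$ proves the first claim.

\paragraph{A fixed environment.}
Let $W=W(1)$, $M=\max_{k\ne k^*}T_k(n)$ and
\[
\beta_n=h\big((1+g(n))^{1-2\alpha}\big)=\big(\tfrac12-\alpha+o(1)\big)\log\log\log n .
\]
Consider a round $K<t\le n$. If $k^*$ is not the leader, then $N_{k^*}\le M$, so its index is at most $L_{k^*}(N_{k^*})\le W+g(M)$. If $k^*$ is the leader, then $U_{k^*}\le W$ and $V_{k^*}(t)\le W+g(t)$. By subadditivity of $h$, its index is then at most $4W+\beta_n$.

The index of any arm $k$ is at least $U_k$. Every pull of a suboptimal arm at a count $s\ge1$, up to round $n$, therefore satisfies
\begin{equation}\label{eq:fixed}
L_k(s)\le\beta_n+4W+2g(M).
\end{equation}
By Lemma~\ref{le:conc}(i), it follows that
\[
(M-1)\Delta^2/4\le\sum_{k\ne k^*}Y_k+\beta_n+4W+2g(M).
\]
Since $g(x)=o(x)$, we get $\E_\theta M=O(1+\beta_n)$. The function $g$ is concave on $[1,\infty)$, so
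\[
\E_\theta g(M)\le g(\E_\theta M)=o(\log\log\log n).
\]

Finally, fix $0<\varepsilon<\Delta_k$. Let $\sigma_k$ be the last $s$ such that $\hat X_{k,s}>\mu_k+\varepsilon$, or $0$ if there is none. Hoeffding's inequality gives $\E_\theta\sigma_k<\infty$. By \eqref{eq:fixed},
\[
T_k(n)\le1+\sigma_k+\frac{\beta_n+4W+2g(M)}{\kl(\mu_k+\varepsilon,\mu^*)} .
\]
Take expectations and divide by $\log\log\log n$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the second claim.\qed

\begin{thebibliography}{99}

\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{AMS09} J.-Y. Audibert, R. Munos and C. Szepesv\'ari. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem{ACF02} P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

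\bibitem{BL} S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In \emph{NIPS}, 2013.

\bibitem{BPR} S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In \emph{COLT}, 2013. arXiv:1302.1611.

\bibitem{CL15} L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

\bibitem{CL16} L. Chen and J. Li. Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. In \emph{COLT}, 2016.

\bibitem{CLQ} L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. In \emph{COLT}, 2017.

\bibitem{FG} L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\bibitem{Far} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35:36--72, 1964.

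\bibitem{GC} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.

\bibitem{GMS} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44(2):377--399, 2019. arXiv:1602.07182.

\bibitem{HT} J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{LR84} T. L. Lai and H. Robbins. Asymptotically optimal allocation of treatments in sequential experiments. In \emph{Design of Experiments: Ranking and Selection}. Marcel Dekker, 1984.

\bibitem{LR85} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

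\bibitem{Lat} T. Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem{SA} A. Salomon and J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506, 2011.

\bibitem{SZZ} D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

\bibitem{SJR} M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
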